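# PROBABILISTIC LEARNING OF STRUCTURES FROM SOURCES WITH MIND CHANGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We relate the probability of learning a family of structures from a source that revises its statements to the number of mind changes needed to learn it from a reliable source. For families with distinct existential theories in a finite signature of arity $r\ge2$, and for $m>2r$, success with probability $1/m$ on $2r$-c.e. sources implies a mind change bound below $\omega^{m-2}$. Neither $2r$ nor $\omega^{m-2}$ can be lowered.

*2020 Mathematics Subject Classification.* Primary: 68Q32; Secondary: 03C57, 03D55.

*Key words and phrases.* Learning structures, probabilistic learning, mind changes, Ershov hierarchy.

## 1. Introduction

A recurring discovery in inductive inference is that two resources which look unrelated can be exchanged at a fixed rate. The best known instance is Pitt's theorem [13] that learning in the limit with probability $1/m$ is equivalent to learning by a team of $m$ machines in the sense of Smith [14]. In this paper, we find such connections between three resources: the mind changes of a learner, the mind changes of its source of information, and the probability of success.

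The situation we have in mind is this. A source describes a member of a known countable family of structures, one atomic fact at a time. It may withdraw and reinstate its claims, but it is eventually right about each fact. The learner, who may toss coins, has to converge to the isomorphism type of the structure.

Learning in the limit originates with Gold [11], and ordinal bounds on the mind changes of the learner are due to Freivalds and Smith [10]. Luo and Schulte [12] characterized these bounds by Cantor's accumulation order. Data that are correct only in the limit were studied by Stephan [15], who proved that learning from such a noisy informant is equivalent to finite learning with an oracle for the halting problem; see also [7].

For structures up to isomorphism, learning from informant was developed in [8, 4], and mind change bounds were analyzed in [2, 3]. The work closest to ours is that of Fokina and Lempp [9], who introduced $\Delta^0_2$, c.e., and d.c.e. sources for structures. They characterized learnability from $\Delta^0_2$ sources by existential sentences, and their results show that it coincides with learnability from informant without mind changes. They treated d.c.e. sources in special cases and, separately, characterized learning with finitely many mind changes.

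We ask with what probability a family can be learned from $n$-c.e. sources, and what this probability says about the family. Suppose that the members have distinct existential theories. For $m<n$, we show that probability $1/m$ is achievable exactly when the family is learnable from informant with $m-1$ mind changes. This equivalence breaks down at $m=n$, and we determine all the ways in which the optimal probability can depend on $n$.

Our main result is that a transfinite form of the connection survives in every finite signature. If the arity is $r$, then a family learnable with probability $1/m$ from $2r$-c.e. sources, where $m\ge3$, has a mind change bound below $\omega^{m-2}$. This ordinal is optimal for all $m>2r\ge4$. For $(2r-1)$-c.e. sources there is no ordinal bound at all.

## 2. Terminology and set-up

Signatures are relational and at most countable, and all structures have domain $\omega$. A *family* is an at most countable collection $\mathfrak K=\{\mathcal A_i:i\in I\}$ of pairwise non-isomorphic structures, and $\mathrm{LD}(\mathfrak K)$ is the set of their copies. We write $\mathrm{Th}(\mathcal A)$ for the set of finitary existential sentences true in $\mathcal A$. The family *has distinct theories* if the sets $\mathrm{Th}(\mathcal A_i)$ are pairwise distinct. It is *separated* if there are existential sentences $\varphi_i$ such that $\mathcal A_j\models\varphi_i$ iff $i=j$.

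Our framework has the following components.

- A *fact* is a sentence $R(\bar a)$, where $R$ is in the signature and $\bar a$ is a tuple from $\omega$. We fix a list $(\theta_s)_{s\in\omega}$ in which every fact occurs infinitely often. A finite or infinite binary string $p$ gives the answer $p(s)$ about $\theta_s$.
- We let $c_p(\theta)$ be the number of changes in the sequence consisting of $0$ followed by the answers of $p$ about $\theta$. For finite $\sigma$, the *current structure* $\mathcal S_\sigma$ satisfies $\theta$ iff $c_\sigma(\theta)$ is odd.
- A path $p\in2^\omega$ is a *$\Delta^0_2$ source* for $\mathcal S$ if its answers about each fact converge to the truth value of that fact in $\mathcal S$. It is an *$n$-c.e. source* if also $c_p(\theta)\le n$ for all $\theta$. The cases $n=1,2$ are the c.e. and d.c.e. sources of [9].
- A *learner* is an arbitrary function $L:2^{<\omega}\to\omega\cup\{?\}$. It *succeeds* on a source $p$ for a copy of $\mathcal A_i$ if $\lim_sL(p\upharpoonright s)=i$. A *probabilistic learner* is a learner whose values are random variables on a common probability space.

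**Definition 2.1.** Fix a kind of source. The family $\mathfrak K$ is *learnable with probability $q$* if some probabilistic learner succeeds with probability at least $q$ on each such source for a member of $\mathrm{LD}(\mathfrak K)$. It is *learnable by a team of $m$* if there are $m$ learners such that on each such source at least one succeeds. We write $t_n(\mathfrak K)$ and $t_\Delta(\mathfrak K)$ for the least size of a team for $n$-c.e. and $\Delta^0_2$ sources, respectively, with value $\infty$ if there is no finite team.

Clearly $t_1\le t_2\le\dots\le t_\Delta$. The following topological form of Pitt's theorem [13] shows that the optimal probabilities are $1/t_n$ and $1/t_\Delta$.

**Lemma 2.2.** *For each kind of source, the following are equivalent.*

1. *$\mathfrak K$ is learnable by a team of $m$.*
2. *$\mathfrak K$ is learnable with some probability $q>1/(m+1)$.*
3. *There are $F_\sigma$ sets $F_i\subseteq2^\omega$ such that $F_i$ contains all sources for copies of $\mathcal A_i$, and no path lies in $m+1$ of them.*

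*Proof.* Choosing a team member at random gives (2) with $q=1/m$.

Given (2), fix $q'$ with $1/(m+1)<q'<q$ and put
$$F_i=\bigcup_s\bigcap_{t\ge s}\{p:\Pr[L(p\upharpoonright u)=i\text{ for all }u\in[s,t]]\ge q'\}.$$
This $F_\sigma$ set contains the sources for copies of $\mathcal A_i$. On each path in $F_i$, the learner converges to $i$ with probability at least $q'$. This gives (3).

Given (3), write $F_i=\bigcup_eC_{i,e}$ with $C_{i,e}$ closed, and order the pairs $(i,e)$ in type $\omega$. On input $\sigma$, go through the pairs for which $C_{i,e}$ contains an extension of $\sigma$, and list their first coordinates without repetitions. The $d$-th learner outputs the $d$-th entry. If $p\in C_{i,e}$, then eventually the surviving pairs up to $(i,e)$ are exactly those whose sets contain $p$. So $i$ eventually keeps a fixed place $d\le m$. □

We will often let a learner *search*. Suppose we have a list of finite conjunctions of facts and negated facts, at least one of which holds in $\mathcal S$. Along any source $p$ for $\mathcal S$, the first conjunction true in $\mathcal S_{p\upharpoonright s}$ stabilizes on the first one true in $\mathcal S$. A learner may use the result as though it were known, by rerunning its strategy from the beginning whenever the current result changes.

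We also need learning from an *informant*, that is, from a correct enumeration of the atomic diagram. As in [9], a family is *$\alpha$-learnable* if it can be learned in the limit from informant with a non-increasing ordinal counter that starts at $\alpha$ and drops whenever a conjecture other than $?$ is abandoned. We measure this by a variant of the accumulation order of [12].

**Definition 2.3.** For $X\subseteq\mathrm{LD}(\mathfrak K)$, $\mathcal S\in X$, and a finite set $\Phi$ of facts, let
$$X[\mathcal S,\Phi]=\{\mathcal T\in X:\mathcal T\not\cong\mathcal S\text{ and }\mathcal T\text{ agrees with }\mathcal S\text{ on }\Phi\}.$$
Recursively, $\operatorname{rk}X\le\alpha$ means that for every $\mathcal S\in X$ there are $\Phi$ and $\beta<\alpha$ with $\operatorname{rk}X[\mathcal S,\Phi]\le\beta$. The *rank* $\operatorname{rk}X$ is the least such $\alpha$, or $\infty$ if there is none. We put $\operatorname{rk}\mathfrak K=\operatorname{rk}\mathrm{LD}(\mathfrak K)$.

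The rank is monotone, is invariant under permutations of $\omega$, and vanishes only on the empty set. By definition,
$$\text{if }\operatorname{rk}X>\alpha,\text{ then some }\mathcal S\in X\text{ has }\operatorname{rk}X[\mathcal S,\Phi]\ge\alpha\text{ for all }\Phi.\tag{$*$}$$
Let $\mathfrak K_\varphi$ denote the set of members of $\mathfrak K$ satisfying $\varphi$. Part (1) below is the analogue of a familiar property of the Cantor–Bendixson rank, and part (2) shows that the rank of a family is a syntactic notion.

**Lemma 2.4.**

1. *We have $\operatorname{rk}(X\cup Y)\le\operatorname{rk}X\oplus\operatorname{rk}Y$, where $\oplus$ is the natural sum. So if a finite union has rank at least $\omega^e$, then so does one of its terms.*
2. *We have $\operatorname{rk}\mathfrak K\le\alpha$ iff every $\mathcal A\in\mathfrak K$ has some $\varphi\in\mathrm{Th}(\mathcal A)$ with $\operatorname{rk}(\mathfrak K_\varphi\setminus\{\mathcal A\})<\alpha$.*
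3. *Let $\operatorname{rk}\mathfrak K<\infty$ and $\mathcal A\in\mathfrak K$. Then the* cluster *$\mathfrak C=\{\mathcal B\in\mathfrak K:\mathrm{Th}(\mathcal B)=\mathrm{Th}(\mathcal A)\}$ is finite. Moreover, for some $\varphi\in\mathrm{Th}(\mathcal A)$, each member of $\mathfrak K_\varphi\setminus\mathfrak C$ satisfies an existential sentence false in $\mathcal A$.*

*Proof.* (1) Use induction on the natural sum. Given, say, $\mathcal S\in X$, choose $\Phi$ with $\operatorname{rk}X[\mathcal S,\Phi]<\operatorname{rk}X$. Then $(X\cup Y)[\mathcal S,\Phi]\subseteq X[\mathcal S,\Phi]\cup Y$, which has rank less than $\operatorname{rk}X\oplus\operatorname{rk}Y$.

(2) Let $\mathcal S\cong\mathcal A$. If the truth values in $\mathcal S$ of the facts in $\Phi$ witness $\varphi$, then $\mathrm{LD}(\mathfrak K)[\mathcal S,\Phi]\subseteq\mathrm{LD}(\mathfrak K_\varphi\setminus\{\mathcal A\})$. Conversely, given $\Phi$, let $\varphi$ assert that there are distinct elements behaving as $\mathcal S$ prescribes on $\Phi$. Then the second set is the union of the images of the first under permutations. These images are relatively open and have equal rank. Since the finite sets in Definition 2.3 may be enlarged, the union has that rank too.

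(3) Let $\mathfrak H=\{\mathcal B\in\mathfrak K:\mathrm{Th}(\mathcal B)\subseteq\mathrm{Th}(\mathcal A)\}$, and suppose that $\mathfrak H_\varphi$ is infinite for all $\varphi\in\mathrm{Th}(\mathcal A)$. Among the cofinite subfamilies of these $\mathfrak H_\varphi$, take one of least rank. Applying (2) to any of its members produces another such family of smaller rank, a contradiction. So some $\mathfrak H_\varphi$ is finite. It contains $\mathfrak C$, and we can strengthen $\varphi$ to exclude its other members. □

The next proposition adapts the characterization in [12] to our setting; compare also [2].

**Proposition 2.5.** *A family $\mathfrak K$ is $\alpha$-learnable iff it has distinct theories and $\operatorname{rk}\mathfrak K\le\alpha+1$.*

*Proof.* Suppose $L$ $\alpha$-learns $\mathfrak K$ with counter $\kappa$. If two members had the same theory, then any finite part of an informant for a copy of either could be continued to an informant for a copy of the other. The counter would then drop infinitely often.

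For a finite part $\sigma$ of an informant with $L(\sigma)\ne{?}$, let $X_\sigma$ consist of the members of $\mathrm{LD}(\mathfrak K)$ that satisfy $\sigma$ and whose index is not $L(\sigma)$. Along any informant for $\mathcal S\in\mathrm{LD}(\mathfrak K)$ we reach some $\sigma'$ on which $L$ is correct. Then $\mathrm{LD}(\mathfrak K)[\mathcal S,\Phi]\subseteq X_{\sigma'}$, where $\Phi$ is the set of facts decided in $\sigma'$. If $\mathcal S\in X_\sigma$, we can take $\sigma'\supset\sigma$, and then $\kappa(\sigma')<\kappa(\sigma)$. By induction $\operatorname{rk}X_\sigma\le\kappa(\sigma)$, and hence $\operatorname{rk}\mathfrak K\le\alpha+1$.

For the converse, the learner keeps a subfamily $\mathfrak H$ containing the target, initially $\mathfrak K$. For each $\mathcal A\in\mathfrak H$, Lemma 2.4 provides $\varphi\in\mathrm{Th}(\mathcal A)$ such that $\mathfrak H'=\mathfrak H_\varphi\setminus\{\mathcal A\}$ has smaller rank than $\mathfrak H$, and each member of $\mathfrak H'$ satisfies an existential sentence false in $\mathcal A$. The learner waits until the data verify one of these sentences $\varphi$. It then conjectures the corresponding $\mathcal A$ and sets its counter to $\operatorname{rk}\mathfrak H'$. If the data later verify an existential sentence false in $\mathcal A$, it repeats the procedure with $\mathfrak H'$. Every wrong conjecture is refuted and the ranks decrease, so the last conjecture is correct. □

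In Section 3, we work in arbitrary signatures and compare $t_n$ with finite ranks. In Section 4, we turn to finite signatures, where infinite ranks enter.

## 3. $\Delta^0_2$-learning and $n$-c.e.-learning with probability $1/m$

When the source has more changes than the team has members, there is a complete syntactic characterization.

**Theorem 3.1.** *For $1\le m<n$, the following are equivalent.*

1. *$\mathfrak K$ is a union of $m$ separated families.*
2. *$\mathfrak K$ is learnable with probability $1/m$ from $\Delta^0_2$ sources.*
3. *$\mathfrak K$ is learnable with probability $1/m$ from $n$-c.e. sources.*
4. *$\operatorname{rk}\mathfrak K\le m$.*

*If $\mathfrak K$ has distinct theories, these conditions hold iff $\mathfrak K$ is $(m-1)$-learnable.*

The proof uses a version of the locking sequences of Blum and Blum [6]. An *$n$-budget* for $\mathcal S$ is a function $b$ from facts to $\{0,\dots,n\}$ such that $b(\theta)$ is odd iff $\mathcal S\models\theta$. Inequalities between such functions are meant pointwise.

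**Lemma 3.2.** *Let $b$ be an $n$-budget for $\mathcal S$, let $F$ be an $F_\sigma$ set containing all $n$-c.e. sources for $\mathcal S$, and let $c_\sigma\le b$. Then there is $\sigma'\supseteq\sigma$ with $c_{\sigma'}\le b$ such that $F$ contains every path $p\supset\sigma'$ with $c_p\le b$.*

*Proof.* Consider the nonempty closed set $\{p\supset\sigma:c_p\le b\}$. Each fact $\theta$ is listed infinitely often, so the condition $c_p(\theta)=b(\theta)$ is open and dense in this set. A path meeting all these conditions is an $n$-c.e. source for $\mathcal S$. By the Baire category theorem, one of the closed sets making up $F$ has nonempty relative interior. □

*Proof of Theorem 3.1.* A single learner handles a separated family by searching for a witness to one of the separating sentences. So (1) implies (2), and clearly (2) implies (3).

Assume (3), take sets $F_i$ as in Lemma 2.2, and suppose that $\operatorname{rk}\mathfrak K>m$. Start with $Y_0=\mathrm{LD}(\mathfrak K)$ and the empty string $\sigma_0$. At step $k\le m$ we have $\operatorname{rk}Y_k>m-k$. By $(*)$, choose $\mathcal S_k\in Y_k$, with index $i_k$, such that $\operatorname{rk}Y_k[\mathcal S_k,\Phi]\ge m-k$ for all $\Phi$.

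Let $b_0$ be the budget for $\mathcal S_0$ with values in $\{n-1,n\}$. For $k>0$, obtain $b_k$ from $b_{k-1}$ by subtracting $1$ at the facts on which $\mathcal S_k$ and $\mathcal S_{k-1}$ differ. Then $b_k\ge n-1-k\ge0$, so $b_k$ is an $n$-budget for $\mathcal S_k$. Apply Lemma 3.2 to $b_k$, $F_{i_k}$, and $\sigma_k$ to get $\sigma_{k+1}$. Put $Y_{k+1}=Y_k[\mathcal S_k,\Phi]$, where $\Phi$ consists of the facts answered in $\sigma_{k+1}$. This choice ensures $c_{\sigma_{k+1}}\le b_{k+1}$ at the next step.

Extend $\sigma_{m+1}$ to a path $p$ without further changes. Then $c_p\le b_m\le\dots\le b_0$, so $p$ lies in $F_{i_0},\dots,F_{i_m}$. These indices are distinct, a contradiction. Thus (4) holds.

Now assume (4). For a cluster $\mathfrak C$, let $\rho(\mathfrak C)$ be the least rank of $\mathfrak K_\varphi\setminus\mathfrak C$, as $\varphi$ ranges over the existential sentences true in $\mathfrak C$. For all such $\varphi$ and all $\mathfrak C'\subseteq\mathfrak C$, we have
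$$\operatorname{rk}\big((\mathfrak K_\varphi\setminus\mathfrak C)\cup\mathfrak C'\big)\ge\rho(\mathfrak C)+|\mathfrak C'|.$$
This follows by induction on $|\mathfrak C'|$, applying Lemma 2.4(2) to a member of $\mathfrak C'$. In particular, $\rho(\mathfrak C)+|\mathfrak C|\le\operatorname{rk}\mathfrak K_\varphi\le m$. Give the members of $\mathfrak C$ the distinct colors $\rho(\mathfrak C)+1,\dots,\rho(\mathfrak C)+|\mathfrak C|$.

Choose $\varphi$ attaining $\rho(\mathfrak C)$ and satisfying Lemma 2.4(3). Each $\mathcal B\in\mathfrak K_\varphi\setminus\mathfrak C$ has some $\psi\in\mathrm{Th}(\mathcal B)$ with $\mathfrak K_\psi\subseteq\mathfrak K_\varphi\setminus\mathfrak C$. The color of $\mathcal B$ is therefore at most $\operatorname{rk}\mathfrak K_\psi\le\rho(\mathfrak C)$. So $\varphi$ isolates each member of $\mathfrak C$ within its color class, and (1) follows.

The last assertion is Proposition 2.5. □

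**Remark 3.3.** For $m=1$ and $n=2$, the theorem says that a family is d.c.e.-learnable iff it is separated. This supplies the characterization left open in [9, Section 3]. In this special case, the necessary diagonalization is essentially already in [9, Theorem 3.2 and Remark 3.3].

Once a team has $n$ members, it can exploit the bound on the source. We use the idea behind the Nonspeedup Theorem [5], in the following form.

**Lemma 3.4.** *Suppose that, while reading a source, we build a list of conjectures for each $y\in\omega$, appending to the $y$-th list only at stages $s\ge y$. Suppose that on every relevant source all lists have length at most $m$, and almost all lists end with the correct conjecture. Then there are $m$ learners such that on every relevant source one of them converges to the correct conjecture.*

*Proof.* The $d$-th learner takes the largest $y$ whose list currently has at least $d$ entries, and outputs the $d$-th entry. On a given source, let $d$ be the largest length reached by infinitely many lists. For almost all of those lists, the $d$-th entry is the last one and is correct. So the $d$-th learner converges to it. □

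We can now show that Theorem 3.1 and monotonicity are the only constraints on the sequence $(t_n)$.

**Theorem 3.5.** *A sequence $(a_n)_{n\ge1}$ in $\{1,2,\dots,\infty\}$ equals $(t_n(\mathfrak K))_{n\ge1}$ for some nonempty family $\mathfrak K$ iff it is non-decreasing and is constant from $n$ on whenever $a_n<n$. All these sequences occur in one finite signature of arity $2$.*

*Proof.* If $t_n<n$, then $t_\Delta=t_n$ by Theorem 3.1. This proves necessity.

For sufficiency, we first build a family $\mathfrak K(e,M)$ for all finite $e,M\ge1$. For $E\subseteq\{0,\dots,M-1\}$, let $d_E(v)$ be the number of changes in the sequence $0,\chi_E(0),\dots,\chi_E(v)$. Let $(E_z)_{z\in\omega}$ enumerate, with repetitions, the sets with $d_E(M-1)\le e$. For each non-increasing $f:\omega\to\{0,\dots,M-1\}$, the family contains
$$\mathcal A_f=(\omega;\ \{0\},\ \mathrm{Succ},\ \{\langle e,M\rangle\},\ R),\qquad R(z,y)\iff f(y)\in E_z.$$
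The sets $E_z$ include all final segments, so any finite part of $f$ can be specified by an existential sentence. The structures with $\lim f=v$ are separated by the initial segments of $f$ ending with the first $v$. Hence $t_\Delta(\mathfrak K(e,M))\le M$.

Next, $t_e(\mathfrak K(e,M))\ge M$. Define an $e$-budget for $\mathcal A_f$ by $b_f(R(z,y))=d_{E_z}(f(y))$, giving every other fact its truth value. Lowering $f$ can only lower $b_f$. Let $F_f$ be any $F_\sigma$ sets containing the $e$-c.e. sources for the respective $\mathcal A_f$. Start with the constant function $f=M-1$ and apply Lemma 3.2. Lower $f$ by one at all arguments beyond the numbers mentioned so far, apply the lemma again, and continue in this way. After $M$ applications, we obtain as before a path in $M$ of the sets $F_f$. Lemma 2.2 gives the bound.

Finally, $t_n(\mathfrak K(e,M))\le n$ for $n<e$. By searching, locate in the given copy an element $z_E$ representing each of the finitely many sets $E$. Say that $y$ *shows* $v$ if currently $R(z_E,y)$ holds exactly for the sets $E$ containing $v$. Let $v^*=\lim f$. In the limit, every element shows a value at least $v^*$, and almost all show $v^*$.

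At a stage $s\ge y$, append $v$ to the $y$-th list if $y$ shows $v$, the value $v$ exceeds all earlier entries, and no $y'<y$ shows a smaller value. For almost all $y$, some $y'<y$ shows $v^*$ at all stages $s\ge y$. Hence almost all lists end with $v^*$. If a list had entries $v_1<\dots<v_{n+1}$, take the set $E$ whose characteristic sequence changes exactly at these points. It occurs in our enumeration because $n+1\le e$, and it satisfies $c_p(R(z_E,y))\ge n+1$, which is impossible. By Lemma 3.4, a team of $n$ finds $v^*$, and a further search finds $f$.

Now let $\mathfrak K$ be the union of the families $\mathfrak K(e,M)$ with $M\le a_e$. A search identifies $\langle e,M\rangle$, so $t_n(\mathfrak K)$ is the supremum of the values $t_n(\mathfrak K(e,M))$. The terms with $e=n$ have supremum $a_n$. Those with $e<n$ are at most $a_e\le a_n$. Those with $e>n$ are at most $\min(n,a_e)\le a_n$. □

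For example, there is a single family whose optimal probability on $n$-c.e. sources is $1/n$ for every $n$. Its rank is infinite, so the hypothesis $m<n$ in Theorem 3.1 is needed for every $m$.

## 4. $2r$-c.e.-learning and $\alpha$-learning

In the proof of Theorem 3.1, the source spent one change for each member of the team. In a finite signature, it can defeat arbitrarily large teams with a fixed number of changes, provided that the rank is high enough.

**Theorem 4.1.** *Let the signature be finite of arity at most $r$, and let $m\ge3$. If $\mathfrak K$ is learnable with probability $1/m$ from $2r$-c.e. sources, then $\operatorname{rk}\mathfrak K<\omega^{m-2}$. If in addition $\mathfrak K$ has distinct theories, then it is $\alpha$-learnable for some $\alpha<\omega^{m-2}$.*

The idea is to move the elements of an abandoned structure onto an indiscernible sequence. If these sequences look alike in successive structures, most later moves change nothing.

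Let $D\subset\omega$ be finite. A sequence $g=(g_l)_{l\in\omega}$ of distinct numbers outside $D$ is *indiscernible over $D$* in $\mathcal S$ if facts with arguments from $D$ and $g$ keep their truth values under order-preserving changes of the indices $l$. The resulting table of truth values is the *pattern* of $g$ over $D$, and we say that $\mathcal S$ *realizes* it. There are only finitely many patterns over $D$. By Ramsey's theorem, every structure realizes a pattern over $\emptyset$, and a structure realizing a pattern over $D$ realizes an extension of it over any finite $D'\supseteq D$.

We write $X[\mathcal S,D]$ for $X[\mathcal S,\Phi]$, where $\Phi$ is the set of all facts over $D$. Let $G_D$ be the group of permutations of $\omega$ fixing $D$ pointwise; it acts on facts in the obvious way. If $b$ is a budget for $\mathcal S$, then $b\circ\pi$ is a budget for the copy $\mathcal S^\pi$ given by $\mathcal S^\pi\models\theta$ iff $\mathcal S\models\pi\theta$. Define the tree
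$$T(b,D)=\{\sigma\in2^{<\omega}:c_\sigma\le b\circ\pi\text{ for some }\pi\in G_D\}.$$

**Lemma 4.2.** *Let $b$ be an $n$-budget for $\mathcal S$, let $F$ be an $F_\sigma$ set containing all $n$-c.e. sources for copies of $\mathcal S$, let $D$ be finite, and let $c_\sigma\le b$. Then there are $\sigma'\supseteq\sigma$, $\pi\in G_D$, and a finite $D'\supseteq D$ such that $c_{\sigma'}\le b\circ\pi$ and $F$ contains every path through $T(b\circ\pi,D')$ extending $\sigma'$.*

*Proof.* The pairs $(p,\pi)$ with $p\supset\sigma$ and $c_p\le b\circ\pi$ form a nonempty closed subset $Z$ of the Polish space $2^\omega\times G_D$. As in Lemma 3.2, comeager many pairs in $Z$ satisfy $c_p=b\circ\pi$, and for these $p\in F$. So there are a closed set $C\subseteq F$ and a nonempty basic open subset of $Z$ whose projection lies in $C$. Let this open set be specified by $\sigma'$ and $\pi\upharpoonright D'$, where $\pi$ comes from one of its points.

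Suppose $\eta\supseteq\sigma'$ lies in $T(b\circ\pi,D')$, as witnessed by $\rho\in G_{D'}$. Extend $\eta$ to a path $p$ without further changes. Then $(p,\pi\rho)$ lies in our open set, so $\eta$ has an extension in $C$. Since $C$ is closed, the lemma follows. □

*Proof of Theorem 4.1.* Take sets $F_i$ as in Lemma 2.2, and suppose that $\operatorname{rk}\mathfrak K\ge\omega^{m-2}$. Put
$$\delta_0=\omega^{m-3}+2,\qquad\delta_k=\omega^{m-2-k}\ \ (1\le k\le m-3),\qquad\delta_{m-2}=2,\qquad\delta_{m-1}=1.$$
Then $\omega^{m-2}>\delta_0>\dots>\delta_{m-1}$.

At the start of step $k\le m$, we will have:

- finite sets $E_k\subseteq D_k$ and a pattern $\tau_k$ over $E_k$;
- a string $\sigma_k$ answering only facts over $D_k$;
- a $G_{D_k}$-invariant set $Y_k\subseteq\mathrm{LD}(\mathfrak K)$ whose members all realize $\tau_k$, with $\operatorname{rk}Y_k\ge\delta_{k-1}$ if $k>0$.

Initially $D_0$, $E_0$, and $\sigma_0$ are empty. By Lemma 2.4(1), we can choose $\tau_0$ so that the set $Y_0$ of members of $\mathrm{LD}(\mathfrak K)$ realizing it has rank at least $\omega^{m-2}$.

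*Choosing a structure.* If $k<m$, use $(*)$ to choose $\mathcal S_k\in Y_k$ such that $\operatorname{rk}Y_k[\mathcal S_k,D]\ge\delta_k$ for all finite $D$. Choose a sequence $g^k$ outside $D_k$ with pattern $\tau_k$ in $\mathcal S_k$. If $k=m$, take any $\mathcal S_m\in Y_m$ and let $g^m$ be empty. Let $i_k$ be the index of $\mathcal S_k$.

*Choosing a budget.* For a fact $\theta$ that is not over $D_k$, define its weight $w_k(\theta)\in\{1,\dots,2r\}$ as follows.

- We put $w_0(\theta)=2r$.
- We put $w_1(\theta)=2r$ if all arguments of $\theta$ lie in $g^1$, and $w_1(\theta)=2r-1$ otherwise.
- For $k\ge2$, the weight $w_k(\theta)$ is a sum over the distinct arguments of $\theta$. Terms of $g^k$ count $2$, elements of $D_k$ count $0$, and all other elements count $1$.

Let $b_k(\theta)$ be whichever of $w_k(\theta)-1$ and $w_k(\theta)$ has the parity required by $\mathcal S_k$. For facts over $D_k$, put $b_k(\theta)=b_{k-1}(\theta)$. The members of $Y_k$ will agree with $\mathcal S_{k-1}$ on $D_k$. Hence $b_k$ is a $2r$-budget for $\mathcal S_k$, and $c_{\sigma_k}\le b_k$.

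*Locking.* Apply Lemma 4.2 to $b_k$, $F_{i_k}$, $D_k$, and $\sigma_k$, obtaining $\sigma_{k+1}$, $\pi$, and $D_{k+1}$. Enlarge $D_{k+1}$ to contain all numbers mentioned in $\sigma_{k+1}$. Replace $\mathcal S_k$, $g^k$, and $b_k$ by $\mathcal S_k^\pi$, $\pi^{-1}g^k$, and $b_k\circ\pi$. By invariance, this preserves everything arranged so far. We now have $c_{\sigma_{k+1}}\le b_k$, and
$$F_{i_k}\text{ contains every path through }T(b_k,D_{k+1})\text{ extending }\sigma_{k+1}.\tag{1}$$

*Passing to the next step.* If $1\le k\le m-3$, put $E_{k+1}=D_{k+1}$. Here $\delta_k$ is a power of $\omega$. By Lemma 2.4(1), there is an extension $\tau_{k+1}$ of $\tau_k$ such that the set $Y_{k+1}$ of members of $Y_k[\mathcal S_k,D_{k+1}]$ realizing it has rank at least $\delta_k$. For the other $k<m$, put $E_{k+1}=E_k$, $\tau_{k+1}=\tau_k$, and $Y_{k+1}=Y_k[\mathcal S_k,D_{k+1}]$. This completes the construction. Note that $E_k=D_k$ for $2\le k\le m-2$.

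We claim that
$$T(b_k,D_k)\subseteq T(b_{k-1},D_k)\qquad(1\le k\le m).\tag{2}$$
A string mentions only finitely many numbers. So it suffices to find, for each finite $W\subset\omega$, some $\rho\in G_{D_k}$ with $b_k(\theta)\le b_{k-1}(\rho\theta)$ for all facts $\theta$ over $W$. Choose $\rho$ to send $W\setminus D_k$ to terms of $g^{k-1}$ outside $D_k$, in such a way that the terms of $g^k$ in $W$ keep their order.

For facts over $D_k$ we have equality. Suppose that $\theta$ has $j\ge1$ distinct arguments outside $D_k$, and put $w=w_k(\theta)$ and $w'=w_{k-1}(\rho\theta)$. We check that $w\le w'$, with equality only if each argument of $\theta$ lies in $g^k$ or in $E_{k-1}$.

*Case 1: $k=1$.* Then $w'=2r$, and $w=2r$ only if all arguments lie in $g^1$.

*Case 2: $k=2$.* If $j<r$, then $w\le2r-2<w'$. If $j=r$, then all arguments of $\rho\theta$ lie in $g^1$, so $w'=2r$. Equality then requires all arguments of $\theta$ to lie in $g^2$.

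*Case 3: $k\ge3$.* Then $w\le2j\le w'$. Equality forces the $j$ arguments outside $D_k$ to lie in $g^k$, so that $k<m$. It also forces the remaining arguments to lie in $D_{k-1}$, which then equals $E_{k-1}$.

If $w<w'$, then $b_k(\theta)\le w\le w'-1\le b_{k-1}(\rho\theta)$. If $w=w'$, then $\mathcal S_k\models\theta$ iff $\mathcal S_{k-1}\models\rho\theta$, because $g^k$ and $g^{k-1}$ both have pattern $\tau_{k-1}$ over $E_{k-1}$. In this case $b_k(\theta)=b_{k-1}(\rho\theta)$. This proves (2).

By (2), the trees $T(b_k,D_{k+1})$ decrease with $k$. Extend $\sigma_{m+1}$ to a path without further changes. This path goes through all these trees, so by (1) it lies in $F_{i_0},\dots,F_{i_m}$. The indices are distinct, a contradiction. The statement about $\alpha$-learning follows from Proposition 2.5. □

Thus any fixed positive probability of success on $2r$-c.e. sources forces the rank below $\omega^\omega$. Our last theorem shows that both the number of changes and the ordinal in Theorem 4.1 are optimal.

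**Theorem 4.3.** *Let $r\ge2$. Among the families with distinct theories in finite signatures of arity $r$, there are:*

1. *a family that is learnable with probability $1/(2r-1)$ from $(2r-1)$-c.e. sources but is not $\alpha$-learnable for any $\alpha$;*
2. *for each $m>2r$ and each $\alpha<\omega^{m-2}$, a family that is learnable with probability $1/m$ from $2r$-c.e. sources but is not $\alpha$-learnable.*

*Proof.* Both parts use the same construction. Fix a countably infinite linear order $\Lambda$, an enumeration $(\mu_e)_{e\in\omega}$ of $\Lambda$, a coloring of $\Lambda$ with finitely many colors, and pairwise disjoint infinite sets $I_\beta$ of positive integers for $\beta\in\Lambda$. For each nonempty sequence $a_0,\dots,a_j$ with $a_i\in I_{\gamma_i}$ and $\gamma_0>\dots>\gamma_j$, the family $\mathfrak K$ contains the following structure, made of a *spine* and *leaves*.

- The spine is a finite successor chain, named by a predicate $U$, whose first element is marked. It is divided into consecutive *blocks* of lengths $a_0,\dots,a_j$, and another predicate marks the last element of each block. Block $i$ has *label* $\gamma_i$, and block $j$ is the *top*.
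- Block $i<j$ has $a_{i+1}$ leaves, and the top has infinitely many. The relation $P(x,u)$ holds iff $u$ is a leaf of the block containing $x$. A leaf inherits the label of its block, and unary predicates on the leaves record the colors of their labels.
- If $x$ is the $e$-th element of its block, counting from $0$, then $R(x,u)$ holds iff $u$ is a leaf, of any block, with label at least $\mu_e$. There are no other instances of $R$.

We then add an $r$-ary relation symbol for each quantifier-free formula in $r$ variables. Up to equivalence there are finitely many such formulas. The existential theory of a member determines its block lengths, so $\mathfrak K$ has distinct theories.

*The rank.* Suppose that $\operatorname{rk}\mathfrak K<\infty$. Let $h(\beta)$ be the least rank of a family
$$\mathfrak H=\{\mathcal C\in\mathfrak K_\varphi:\mathcal C\text{ has top label at most }\beta\},$$
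where $\varphi$ is an existential sentence true in some $\mathcal B\in\mathfrak K$ with top label $\beta$. Choose $\mathcal B$ and $\varphi$ attaining the minimum, and choose $\psi\in\mathrm{Th}(\mathcal B)$ with $\operatorname{rk}(\mathfrak H_\psi\setminus\{\mathcal B\})<h(\beta)$. If $\gamma<\beta$, then $\varphi\wedge\psi$ remains true when a sufficiently large $a\in I_\gamma$ is appended to the sequence defining $\mathcal B$. Hence $h(\gamma)<h(\beta)$.

It follows that $\operatorname{rk}\mathfrak K=\infty$ if $\Lambda$ is ill-founded, and that $\operatorname{rk}\mathfrak K\ge\lambda$ if the order type of $\Lambda$ is a limit ordinal $\lambda$.

*The learners.* The *core* of a member is the finite structure obtained by deleting the leaves of the top. Call a finite structure *legal* if it is isomorphic to a substructure of a member containing the core of that member. Its core is defined in the same way.

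Suppose that a core $C$ is a substructure of a legal structure with core $C'$. Then the spine of $C$ is an initial segment of the spine of $C'$, made of whole blocks with the same labels. Consequently $C\subseteq C'$. If the spines coincide, then counting leaves gives $C=C'$.

Given a source $p$, we build the $y$-th list as follows. At each stage $s\ge y$, look at the restriction of $\mathcal S_{p\upharpoonright s}$ to $\{0,\dots,y-1\}$. If it is legal, record its core, provided that the list is empty or this core is a proper substructure of the last entry. Each core stands for the unique member it determines.

For almost all $y$, the true core $C$ lies below $y$ and its facts have settled by stage $y$. Then every entry contains $C$, and $C$ itself is eventually recorded. So almost all lists end correctly. By Lemma 3.4, it remains to bound their lengths.

*Long lists.* Suppose that $C_1\supsetneq\dots\supsetneq C_\ell$ are recorded in one list at stages $s_1<\dots<s_\ell$. Their top labels satisfy $\beta_1<\dots<\beta_\ell$. Say that a quantifier-free statement *flips at $i$* if its truth value in the current structures at stages $s_1,\dots,s_\ell$ changes exactly once, between $s_i$ and $s_{i+1}$.

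Suppose that $q$ statements about a common set of $r$ elements of $C_1$ flip at $q$ different places. Their exclusive or, negated if necessary, is true at $s_1$ and then changes $q$ times. In legal structures it is equivalent to a single fact $\theta$. Hence
$$c_p(\theta)\ge q+1.\tag{3}$$

Fix $u$ in the top of $C_1$. At each $s_i$ with $i\ge2$, the element $u$ is a leaf of the top of $C_i$, with label $\beta_i$. So $U(u)$ flips at $1$. If $3\le k<\ell$ and $x$ lies in the top of $C_k$, then $U(x)\wedge\neg P(x,u)$ flips at $k-1$, and $U(x)$ flips at $k$. Thus one additional element provides flips at any chosen pair of consecutive places in $[2,\ell-1]$.

For part (1), let $\Lambda$ be the negative integers, with one color. If $\ell=2r$, then $u$ and $r-1$ further elements provide flips at $1,2,\dots,2r-1$. By (3), the source is not $(2r-1)$-c.e. Hence $t_{2r-1}(\mathfrak K)\le2r-1$, while $\operatorname{rk}\mathfrak K=\infty$. Proposition 2.5 completes this part.

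For part (2), choose a finite $N$ with $\omega^{m-3}\cdot N>\alpha+1$. Let $\Lambda$ consist of the tuples $\beta=(\beta(0),\dots,\beta(m-3))$ of natural numbers with $\beta(0)<N$, ordered lexicographically. Its order type is $\omega^{m-3}\cdot N$, so $\mathfrak K$ is not $\alpha$-learnable. Color $\beta$ by $\beta(0)$. Choose the members $a$ of $I_\beta$ so large that $\mu_0,\dots,\mu_{a-1}$ include all tuples that are coordinatewise at most $\beta$.

Suppose that $\ell=m+1$. We will find $r$ elements providing $2r$ flips. We use the observation that two disjoint intervals with at least $2q+1$ elements in total contain $q$ disjoint pairs of consecutive numbers.

*Case 1: $\beta_2(0)<\beta_{m+1}(0)$.* The statement "$u$ is a leaf of color greater than $\beta_2(0)$" flips at some $i\in[2,m]$. The set $[2,m]\setminus\{i\}$ has $m-2\ge2r-1$ elements, so it contains $r-1$ disjoint consecutive pairs. Together with the flips at $1$ and $i$, these give $2r$ flips using $r$ elements.

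*Case 2: $\beta_2(0)=\beta_{m+1}(0)$.* For $3\le k\le m$, let $d_k\in[1,m-3]$ be the first coordinate at which $\beta_{k-1}$ and $\beta_k$ differ. These $m-2$ numbers cannot be strictly decreasing, so $d_{k-1}\le d_k$ for some $k\in[4,m]$. Obtain $\mu$ from $\beta_{k-1}$ by setting all coordinates after $d_{k-1}$ to zero. Then $\beta_{k-2}<\mu\le\beta_{k-1}$, and $\mu$ is coordinatewise at most $\beta_k$.

The top of $C_k$ therefore has an $e$-th element $x$ with $\mu_e=\mu$. The statement $U(x)\wedge\neg R(x,u)$ flips at $k-2$, so this single element provides flips at $k-2$, $k-1$, and $k$. The rest of $[2,m]$ has $m-4\ge2r-3$ elements, and so it contains $r-2$ disjoint consecutive pairs. In total we have $1+3+2(r-2)=2r$ flips using $r$ elements.

In either case, (3) shows that the source is not $2r$-c.e. So on $2r$-c.e. sources all lists have length at most $m$, and $t_{2r}(\mathfrak K)\le m$. □

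**Remark 4.4.** For $r\ge2$, we have thus found the optimal bound on the rank of families learnable with probability $1/m$ from $2r$-c.e. sources for every $m\ne2r$. The rank is at most $m$ if $m<2r$, and it is below $\omega^{m-2}$ if $m>2r$. For $m=2r$, Theorem 4.1 still applies and Theorem 3.5 shows that infinite ranks occur, but we have not determined the exact bound.
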